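# Diverse TSP Solutions at the Christofides Ratio: Majorization, Conversion, and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diverse Traveling Salesman Problem (D-TSP) asks for $k$ tours within a length budget $B$ whose smallest pairwise Jaccard distance is as large as possible. We give a randomized polynomial-time algorithm for every metric. For fixed $\varepsilon>0$ and any $k$ up to $2^{\Omega_\varepsilon(n)}$, it returns $k$ tours of length at most $(3/2+\varepsilon)B$ whose smallest distance is at least $1-1/k-\varepsilon$ times the optimum. The length factor is that of Christofides' algorithm for a single tour. The diversity factor approaches one, whereas greedy selection guarantees one half. The reason is that shortcutting need not cost any diversity, which we also prove in an exact form: every point of the subtour polytope majorizes the edge marginals of a random tour whose expected length is at most $3/2$ times its own.

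## 1 Introduction

A planner who wants backup routes, or patrols that are hard to predict, needs many short tours with few common edges. D-TSP formalizes this as a max–min problem over the tours that meet a budget.

Lo, Wang, Chen and Yang [19] study D-TSP by sampling a pool of tours and selecting from it greedily. They recover half of the optimal diversity from a pool of exponential size. A pool of linear size recovers half of a weaker benchmark, provided a suitable sampler is supplied. They leave open an efficient algorithm with a guarantee, and ask whether the factor two of greedy selection can be improved for tours. They also isolate the obstacle: almost disjoint spanning trees can be shortcut to the same tour.

**Contributions.** We remove this obstacle.

- **Near-optimal diversity in polynomial time** (Theorem 6.3). On any metric we find $k$ tours of length at most $(3/2+\varepsilon)B$ whose smallest distance is at least $1-1/k-\varepsilon$ times the best possible within budget $B$. In fact, *every* returned pair is almost as far apart as two draws from the best sampler are *on average*. A smaller constant in place of $3/2$ would give the same constant for ordinary metric TSP.

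- **An exact rounding theorem** (Theorem 4.4). For every $x$ in the subtour polytope, some distribution over tours has expected length at most $3/2$ times that of $x$ and marginals majorized by $x$. Thus Wolsey's bound [23] holds with no increase in expected overlap, or in any symmetric convex measure of edge use.

- **Shortcutting that preserves pairwise diversity** (Theorem 5.1). We label each edge of a shortcut tour by an edge of the walk it came from. A large pool whose labels are pairwise diverse can then be converted by 2-opt moves into $k$ tours that are themselves almost as diverse.

## 2 Related Work

**Diverse tours.** The methods of [19, 24] use learned samplers. De Berg, López Martínez and Spieksma [4] determine the worst-case length of two edge-disjoint tours relative to one optimal tour. Gálvez et al. [11] approximate the *sum* of pairwise distances between tours in time $O^*(k^42^n)$. Gao et al. [12] give bicriteria algorithms for diverse spanning trees.

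**Max–min diversity.** On an explicit metric space, greedy selection achieves the factor $1/2$, and nothing better is possible unless $\mathrm P=\mathrm{NP}$ [21]. For matroid bases with $k$ part of the input, Goswami et al. [13] obtain $1/6$ in polynomial time and $1/2-\varepsilon$ in quasi-polynomial time. Chakraborty et al. [6] obtain $1-\varepsilon$ for median strings when their diameter is large compared with $\log k$. Our upper bound on the optimum is Plotkin's averaging argument from coding theory.

**Rounding for the TSP.** The Christofides–Serdyukov algorithm [8, 22] has ratio $3/2$. Karlin, Klein and Oveis Gharan [16] lowered it by a minute constant, using the maximum-entropy trees of [1]. We use the same trees for a different purpose. Three other ideas are borrowed: Lemma 4.2 is a determinantal version of fair contention resolution [10], Lemma 5.3 moves a centre as in [3], and Appendix A uses ball growing [2].

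## 3 Problem Definition

### 3.1 Tours and the benchmark

Let $(V,E,w)$ be a complete graph on $n\ge3$ cities, with positive rational lengths that satisfy the triangle inequality. We identify a multiset of edges with its vector in $\mathbb R^E$. The budget $B$ is part of the input and is at least the optimal tour cost. In [19] it is a multiple of a computed upper bound on that cost.

| Symbol | Meaning |
|---|---|
| $C(x)=\langle w,x\rangle$ | cost of $x\in\mathbb R^E$ |
| $\Omega$ | tours of cost at most $B$ |
| $\langle\pi,\pi'\rangle$ | overlap, the number of shared edges |
| $d(\pi,\pi')$ | Jaccard distance |
| $D(\Pi)$ | smallest pairwise distance in $\Pi$ |
| $E(v)$ | edges at the city $v$ |

Since every tour has $n$ edges,
$$d(\pi,\pi')=\psi\bigl(1-\langle\pi,\pi'\rangle/n\bigr),\qquad \psi(t)=\frac{2t}{1+t}.$$
The function $\psi$ is increasing and concave, and $\psi(0)=0$.

**Definition 3.1 (D-TSP).** For $2\le k\le|\Omega|$, let $D_k^*$ be the largest $D(\Pi)$ over all $k$-subsets $\Pi\subseteq\Omega$. D-TSP asks for a set attaining $D_k^*$. The *sampling benchmark* is
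$$\bar D=\max_\mu\ \mathbb E\,d(X,Y),$$
where $\mu$ ranges over distributions on $\Omega$ and $X,Y\sim\mu$ are independent.

**Lemma 3.2 (Benchmark).** Let $x^*$ be the marginal vector of a distribution attaining $\bar D$. Then
$$(1-1/k)\,D_k^*\ \le\ \bar D\ \le\ \psi\bigl(1-\|x^*\|^2/n\bigr).$$

*Proof.* For the first inequality, take $\mu$ uniform on an optimal set. The second is Jensen's inequality with $\mathbb E\langle X,Y\rangle=\|x^*\|^2$. ∎

### 3.2 Tools

The *subtour polytope* consists of all $x\ge0$ with $x(E(v))=2$ for each $v$ and with weight at least $2$ on each cut. A *weighted random tree* is a spanning tree drawn with probability proportional to a product of edge weights. A random set $X$ is *determinantal* if $\Pr[S\subseteq X]=\det Q_S$ for all $S$, for some symmetric $0\preceq Q\preceq I$. We use four known facts.

**(F1)** Given a rational point $x$ of the spanning tree polytope and $\xi>0$, one can construct and sample a weighted random tree with marginals at most $(1+\xi)x$. The time is polynomial in the input size and $1/\xi$ [1].

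**(F2)** A weighted random tree $T$ is determinantal [5]. For a determinantal $X$, the count $|X\cap S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $Q_S$ [15]. If $\Phi$ is $1$-Lipschitz in Hamming distance, then $\Pr[\Phi(T)\ge\mathbb E\Phi+t]\le e^{-t^2/(8n)}$ [20].

**(F3)** Let $x$ be in the subtour polytope and let $O\subseteq V$ have even size. Then $x/2$ dominates a convex combination of $O$-joins, that is, edge sets whose odd-degree cities are exactly $O$ [9, 23]. The combination can be found in polynomial time [14]. Decomposing the joins gives a random system of edge-disjoint paths that pairs up $O$ and uses each $e$ with probability at most $x_e/2$.

**(F4)** Fix $\zeta\in(0,1/2]$. A point $y$ of the matching polytope of any graph can be rounded in polynomial time to a random matching $M$ with $\mathbb EM=(1-\zeta)y$. For all weights $f$ in $[0,1]$, all $t\in[0,1]$ and all $s\ge\mathbb E\langle f,M\rangle$, it satisfies $\Pr[\langle f,M\rangle\ge(1+t)s]\le e^{-\Omega(\zeta t^2s)}$ [7].

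## 4 Labelled Tours and an Exact Sampler

Shortcutting creates edges whose distribution we do not control. We therefore measure diversity first on the edges of the original walk, and transfer the bound to actual tours afterwards.

### 4.1 Labels

**Definition 4.1 (Labelling).** Let $H$ be a tour or a *linear forest*, meaning a union of vertex-disjoint paths. A labelling names the ends of each edge of $H$ as $u,v$ and gives it a label $ub\in E$. The edge is *displaced* if $b\ne v$.

The *label vector* $\ell$ is the sum of the labels. The *labelled cost* is the sum of $w(u,b)+w(b,v)$ over the edges, and is at least $C(H)$. The *load* of a city is the number of displaced edges in which it plays the role of $v$ or $b$.

Labellings arise from directed walks. Suppose that certain cities each *own* one arc of a walk, and that this arc leaves its owner. List the owners in the order of their arcs. Join consecutive owners $u,v$ by an edge, labelled by the arc of $u$. This gives a labelled path, or a labelled tour if the walk is closed and every city is an owner. By the triangle inequality, its labelled cost is at most the length of the walk.

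A Christofides walk built from $x$ uses an edge $e$ up to $3x_e/2$ times on average. We want $e$ to be owned exactly $x_e$ times on average.

**Lemma 4.2 (Fair selection).** Let $X$ be a determinantal subset of a finite set $S_0$, with marginals $\tilde x\neq0$. There is a random ordering of $S_0$, independent of $X$, under which each $e$ is among the first two elements of $X$ with probability
$$\tilde x_e\cdot\frac{\mathbb E\min(2,|X|)}{\mathbb E|X|}.$$
If $X=T\cap E(v)$ for a weighted random tree $T$, the ordering can be sampled in polynomial time.

*Proof.* Put $\rho(S)=\mathbb E\min(2,|X\cap S|)$. We first show that
$$\rho(S)\ \ge\ \tilde x(S)\,\rho(S_0)/\tilde x(S_0)\qquad\text{for all }S\subseteq S_0.\tag{1}$$

Let $Z$ be a sum of independent Bernoulli variables with means $\lambda_1,\lambda_2,\dots$, and let $Z'$ omit the first. Then
$$\frac{\mathbb E(Z-2)_+}{\mathbb EZ}=\frac{\mathbb E(Z'-2)_++\lambda_1\Pr[Z'\ge2]}{\mathbb EZ'+\lambda_1}.$$
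Expanding $Z'$ into its summands gives
$$\mathbb E(Z'-2)_+\le\mathbb E[Z'\mathbf 1_{Z'\ge3}]\le\mathbb EZ'\cdot\Pr[Z'\ge2].$$
So the ratio is non-decreasing in $\lambda_1$, and likewise in every $\lambda_i$. By Cauchy interlacing, the decreasingly sorted eigenvalues of $Q_S$, padded with zeros, are termwise at most those of $Q_{S_0}$. Since $\min(2,Z)=Z-(Z-2)_+$, (F2) gives (1).

The function $\rho$ is submodular, and (1) says that the desired probability vector lies in its base polytope. The vertices of this polytope are the greedy vectors of orderings. The greedy vector of an ordering assigns to $e$ the probability that $e$ is among the first two elements of $X$. A convex decomposition into vertices therefore gives the random ordering.

For trees, the matrix-tree theorem evaluates $\rho$, so the decomposition takes polynomial time [14]. ∎

**Lemma 4.3 (Labelled rounding).** For every $x$ in the subtour polytope there is a random labelled tour with $\mathbb E\ell=x$ and expected labelled cost at most $\frac32C(x)$.

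*Proof.* Fix a city $v_0$. The restriction of $x$ to $V-v_0$ lies in the spanning tree polytope. Taking a limit as $\xi\to0$ in (F1) gives a determinantal spanning tree of $V-v_0$ with exactly these marginals. Independently add two edges at $v_0$ with marginals $x$, and call the result $T$. For $v\ne v_0$, the set $T\cap E(v)$ is determinantal. Given $T$, add the paths of (F3) for its odd-degree cities. The resulting multigraph is Eulerian and has expected cost at most $\frac32C(x)$.

Each city now selects two incident edges of this multigraph. The city $v_0$ selects its two edges of $T$. Every other city $v$ selects $\min(2,\deg_Tv)$ edges of $T$ by Lemma 4.2. A leaf of $T$ also selects the first edge of its path.

Given $T$, this first edge equals $e\in E(v)$ with probability at most $x_e/2$. These bounds sum to one, so they are equalities. If $\theta_v$ is the probability that $v$ is a leaf, then the expected number of times $v$ selects $e$ is
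$$(2-\theta_v)\,x_e/2+\theta_v\,x_e/2=x_e .$$

Pair up the edges at each city, putting the two selected edges together. This splits the multigraph into closed trails. Orient each trail by a fair coin, and let each city own its outgoing selected edge. An Euler circuit of the resulting digraph gives a labelled tour. Each end of $e$ owns it $x_e/2$ times in expectation. ∎

### 4.2 Exchanges and majorization

Let $H$ be a 2-factor and let $v\ne b$. We group the edges at $v$ and $b$, other than $vb$, into at most two pairs of the form $(uv,u'b)$. If $v$ and $b$ lie on one cycle, we pair the two end edges of each $v$–$b$ path of that cycle. Otherwise we fix any pairing.

The *exchange* of such a pair at $\{v,b\}$ replaces $uv,u'b$ by $ub,u'v$. It either reverses a segment of a cycle or merges two cycles, and it does nothing if $u=u'$. It changes the cost by at most $2w(v,b)$ in absolute value. For any numbers $\phi_u$,
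$$\sum_{u\ne v,b}\phi_u\,(H_{uv}-H_{ub})=\sum_{\text{pairs }(uv,u'b)}(\phi_u-\phi_{u'}).\tag{2}$$

Recall that $y$ is *majorized* by $x$ if it lies in the convex hull $P(x)$ of the coordinate permutations of $x$.

**Theorem 4.4 (Majorization).** For every $x$ in the subtour polytope there is a distribution over tours whose marginal vector $y$ is majorized by $x$ and satisfies $C(y)\le\frac32C(x)$.

*Proof.* Over the convex hull of all tours, let $y$ minimize
$$\bigl(C(y)-\tfrac32C(x)\bigr)_+^2+\operatorname{dist}(y,P(x))^2 .$$
Half of the gradient at $y$ is $g=\alpha w+r$. Here $\alpha=(C(y)-\frac32C(x))_+$, and $r$ is $y$ minus its projection onto $P(x)$. Every tour in a convex decomposition of $y$ minimizes $\langle g,\cdot\rangle$ over all tours. The squared distance to $P(x)$ is convex, differentiable and symmetric in the coordinates. Hence $r_e>r_{e'}$ implies $y_e>y_{e'}$.

We claim that
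$$g_{uv}\le g_{ub}+\alpha\,w(b,v)\qquad\text{for all distinct }u,v,b.\tag{3}$$
Fix $v,b$ and let $S$ be the set of cities $u$ violating (3). For $u\in S$ the triangle inequality gives $r_{uv}>r_{ub}$, so $y_{uv}>y_{ub}$. If $S$ is non-empty, some tour in the decomposition therefore has more edges from $S$ to $v$ than from $S$ to $b$. By (2), it has an exchange with $u\in S$ and $u'\notin S$. This exchange lowers $\langle g,\cdot\rangle$, a contradiction.

Apply (3) to every displaced edge of the random tour $\pi$ of Lemma 4.3. This gives
$$\langle g,y\rangle\le\mathbb E\langle g,\pi\rangle\le\tfrac32\alpha\,C(x)+\langle r,x\rangle .$$
Thus $\alpha^2+\langle r,y-x\rangle\le0$. Since $x\in P(x)$, we have $\langle r,y-x\rangle\ge\|r\|^2$. Hence $\alpha=0$ and $r=0$. ∎

In particular, two independent draws have expected overlap at most $\|x\|^2$. This controls only an average, and the distribution may be supported on very few tours. The next two sections control every pair.

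## 5 Converting Labelled Tours to Diverse Tours

Throughout this section $\varepsilon\in(0,1/2]$ and $K\ge1$ are fixed.

**Theorem 5.1 (Conversion).** There are constants $q,\gamma>0$, depending on $\varepsilon$ and $K$, with the following property. Let $2\le k\le2^{\gamma n}$. Suppose we are given $k^q$ labelled tours such that

- each has labelled cost at most $B'$, where $B'\le2n$;
- all loads are at most $K$;
- $\langle\ell_i,\ell_j\rangle\le a$ for all $i\ne j$.

Then in polynomial time, with probability at least $0.9$, one can find $k$ tours of cost at most $B'+4\varepsilon n$ and pairwise overlap at most $a+6\varepsilon n$.

The proof is a descent on a potential that measures how far the mean of the pool is from a vector meeting both bounds. The members of the pool will be 2-factors with long cycles, which are merged at the end.

### 5.1 The potential

A *slide* $(u;v,b)$, on three distinct cities, moves mass from the edge $uv$ to the edge $ub$. A *flow* $F$ gives each slide a non-negative amount, such that for every city the slides having it as $v$ or $b$ carry at most $K$ in total. Write $|F|$ for the total amount and $C(F)=\sum F(u;v,b)\,w(v,b)$. Write $\partial F\in\mathbb R^E$ for the net change of mass.

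For $y\in\mathbb R^E$ put $p=y+\partial F$ and
$$\Psi(y,F)=|F|+\frac{(C(p)+C(F)-B')_+^2+(\|p\|^2-a)_+^2}{\varepsilon^2n},\qquad\Psi(y)=\min_F\Psi(y,F).$$
The function $\Psi(y,F)$ is jointly convex and differentiable. At a minimizing $F$, its gradient in $y$ is
$$g=\alpha w+2\beta p,\qquad\alpha=\frac{2(C(p)+C(F)-B')_+}{\varepsilon^2n},\qquad\beta=\frac{2(\|p\|^2-a)_+}{\varepsilon^2n}.$$
The *gain* of an exchange is the amount by which it lowers $\langle g,\cdot\rangle$. A pair of cities is *short* if their distance is at most $6/\varepsilon$. Put $\sigma=\varepsilon^2/(256K)$.

**Lemma 5.2 (Finish or improve).** Let $y$ be the mean of a list of 2-factors with $\Psi(y)\le2n$, and let $F$ attain $\Psi(y)$. Then $\alpha,\beta\le4/\varepsilon$ and $\|p\|^2\le n$. Whenever $\|\Delta\|^2\le4n$,
$$0\le\Psi(y+\Delta)-\Psi(y)-\langle g,\Delta\rangle\le O_\varepsilon\bigl(\|\Delta\|^2+C(\Delta)^2/n\bigr).\tag{4}$$
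Moreover:

(a) If $|F|\le\varepsilon n$, then $C(y)\le B'+2\varepsilon n$ and $\|y\|^2\le a+4\varepsilon n$.

(b) If $|F|>\varepsilon n$, then at least a $\sigma$ fraction of the members have exchanges of gain at least $\varepsilon/32$ at $\sigma n$ or more disjoint short pairs.

*Proof.* Both positive parts in $\Psi$ are at most $2\varepsilon n$, which bounds $\alpha$ and $\beta$. Part (a) follows from $C(y)\le C(p)+C(F)$ and $\|y\|^2-\|p\|^2\le2\langle y,-\partial F\rangle\le2|F|$.

*Optimality conditions.* Let $\nu_v\ge0$ be the Lagrange multipliers of the capacity constraints, and set
$$\tau(v,b)=1+\alpha w(v,b)+\nu_v+\nu_b .$$
Optimality of $F$ says that every slide has non-negative slack,
$$s(u;v,b):=\tau(v,b)-g_{uv}+g_{ub}\ge0,\tag{5}$$
with equality on slides that carry flow. The triangle inequality gives, for any third city $v'$,
$$\tau(v,v')+\tau(v',b)\ge\tau(v,b)+1,\tag{6}$$
and it also gives
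$$2\beta\,(p_{uv}-p_{ub})\ge1-s(u;v,b).\tag{7}$$

By (7), flow always moves to an edge with strictly smaller $p$. So an edge minimizing $p$ has no outflow, and an edge maximizing $p$ has no inflow. Hence $0\le p\le1$. The entries of $p$ sum to $n$, so $\|p\|^2\le n$.

The lower bound in (4) follows from joint convexity and the optimality of $F$. For the upper bound keep $F$ fixed. The arguments of the two positive parts change by $C(\Delta)$ and by $2\langle p,\Delta\rangle+\|\Delta\|^2$. Now use $(t+t')_+^2\le t_+^2+2t_+t'+t'^2$.

*A test vector.* Fix $v,b$ such that some slide $(u;v,b)$ carries flow. For $u\ne v,b$ put
$$\phi_u=(1-s(u;v,b))_+\in[0,1].$$
Define $h\in\mathbb R^E$ by $h_{uv}=\phi_u$ and $h_{ub}=-\phi_u$, with $h=0$ elsewhere. By (7), $2\beta\langle h,p\rangle\ge\sum_u\phi_u^2\ge1$.

We claim that $h_{e'}\le h_e$ whenever flow moves from $e$ to $e'$. Suppose first that $h_{e'}>0$. Then $e'=uv$ for some $u\ne b$ with $g_{uv}-g_{ub}>\tau(v,b)-1$. There are three possibilities for $e$.

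- If $e=uv'$, then $g_{uv'}-g_{ub}>\tau(v',v)+\tau(v,b)-1$. This is impossible for $v'=b$. For $v'\ne b$ it contradicts (5) and (6).
- If $e=bv$, then $g_{bv}-g_{bu}>\tau(b,u)+\tau(v,b)-1\ge\tau(v,u)$, which contradicts (5).
- If $e=u'v$ with $u'\ne b$, then $g_{u'v}-g_{uv}=\tau(u',u)\ge g_{u'b}-g_{ub}$. Hence $\phi_{u'}\ge\phi_u$, as claimed.

The case $h_e<0$ is symmetric: negate $g$, interchange $v$ and $b$, and reverse all slides. In the remaining case $h_{e'}\le0\le h_e$. This proves the claim. Therefore $\langle h,\partial F\rangle\le0$, and
$$\langle h,y\rangle\ge\langle h,p\rangle\ge\frac1{2\beta}\ge\frac\varepsilon8 .$$

Each member $H$ has $\langle h,H\rangle\le2$. So at least an $\varepsilon/32$ fraction of the members have $\langle h,H\rangle\ge\varepsilon/16$. By (2), each of them has an exchange at $\{v,b\}$ with $\phi_u-\phi_{u'}\ge\varepsilon/32$. Its gain is
$$s(u';v,b)-s(u;v,b)\ge\phi_u-\phi_{u'}\ge\varepsilon/32 .$$

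*Counting pairs.* Suppose $|F|>\varepsilon n$. Since $p\ge0$, we have $C(F)\le3n$. Thus at least $\varepsilon n/2$ flow uses slides whose pair $\{v,b\}$ is short. By the capacity constraints, a maximal matching of these pairs has at least $\varepsilon n/(4K)$ elements. On average, a member has an exchange of the required gain at $2\sigma n$ or more of them. No member has more than $n$, which proves (b). ∎

### 5.2 Stable pools

A small mean overlap does not bound every overlap. We close this gap by passing to sublists.

**Lemma 5.3 (Extraction).** Let $\delta\in(0,1)$ and $N\ge2$. From any list of at least $N^{2+1/\delta^2}$ 2-factors one can extract, in polynomial time, $N$ members $H_i$ and a centre $z$ with
$$\|z\|^2\le n,\qquad\|H_i-z\|^2\le n,\qquad\langle H_i-z,H_j-z\rangle\le\delta n\quad(i\ne j).\tag{8}$$

*Proof.* Start with $z=0$. Suppose that, for some $i$, at least a $1/N$ fraction of the current members $H_j$ satisfy $\langle H_i-z,H_j-z\rangle>\delta n$. Keep only those members, and replace $z$ by $z+\delta(H_i-z)$. Each remaining $\|H_j-z\|^2$ drops by more than $2\delta^2n-\delta^2n=\delta^2n$, and $\|z\|^2\le n$ is preserved.

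This can happen at most $1/\delta^2$ times, so at least $N^2$ members remain when it stops. Each of them then conflicts with less than a $1/N$ fraction of the list. Greedy choice gives $N$ members without conflicts. ∎

Call a list *stable* if it has at least $1/\delta$ members, satisfies (8), and has costs that differ by at most $\delta n$. Expanding the square in (8) shows that
$$\|y'-z\|^2\le2\delta n\quad\text{for the mean }y'\text{ of any }1/\delta\text{ or more members.}\tag{9}$$
To *stabilize* a list, we keep the most populated cost interval of width $\delta n$ and apply Lemma 5.3.

### 5.3 The descent

*Proof of Theorem 5.1.* Let $L=\lceil12/\varepsilon^2\rceil$. Let $\eta>0$ be a small constant depending on $\varepsilon$ and $K$, and put $\delta=\eta^4$. Since $n\ge1/\gamma$, we may assume that $n$ is large.

We maintain a stable pool of 2-factors whose mean $y$ has $\Psi(y)\le2n$. In each member, every cycle has at least $L$ edges, and adding all short pairs as edges makes the member connected.

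*Start.* Stabilize the given tours. Put one unit of flow on $(u;v,b)$ for each displaced edge $uv$ with label $ub$, and average over the pool. The load bound makes this a flow $F$. The vector $p$ is the mean label vector, and $C(p)+C(F)\le B'$.

A label shares a city with its edge, so no label occurs more than four times in one tour. Hence $\|\ell_i\|^2\le4n$ and $\|p\|^2\le a+4\delta n\le a+\varepsilon n$. As $|F|\le n$, we get $\Psi(y)\le2n$.

*Attempt to finish.* Set aside the members with $\langle H_i-z,z\rangle>2\sqrt\delta\,n$. By (9), there are fewer than $1/\delta$ of them. By (8) and (9), any two others satisfy
$$\langle H_i,H_j\rangle\le\|z\|^2+5\sqrt\delta\,n\le\|y\|^2+8\sqrt\delta\,n .$$
Take $k$ of them and merge the cycles of each by exchanges at short pairs. This is possible by the connectivity invariant. Each member needs fewer than $n/L$ exchanges. Its cost rises by at most $\varepsilon n$, and any overlap rises by at most $4n/L\le\varepsilon n$.

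In case (a) of Lemma 5.2 the resulting tours meet both bounds of the theorem. We test these bounds and stop if they hold. Otherwise we are in case (b), and we return to the unmodified pool.

*Choose exchanges.* The ellipsoid method evaluates $\Psi$ to any fixed accuracy. By (4), a difference quotient of $\Psi$ then gives the gain of any exchange at a short pair to any fixed accuracy. So for each member we can list a set of exchanges at short pairs that includes all of gain at least $\varepsilon/32$ and none of gain below $\varepsilon/64$.

Call two exchanges *separated* if no path with fewer than $L$ edges in the member joins a city of one to a city of the other. Choose a maximal pairwise separated subset of the list. One exchange blocks at most $4(2L+1)\le12L$ of the disjoint pairs in Lemma 5.2(b). Hence at least a $\sigma$ fraction of the members obtain $t=\lceil\sigma n/(12L)\rceil$ separated exchanges. Keep these members, with exactly $t$ exchanges each, and apply every exchange independently with probability $\eta$.

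Both structural invariants survive. A cycle containing new edges of two exchanges contains an old path between them, so it has at least $L$ edges. Any other cycle arises from at most one exchange, and one exchange never shortens a cycle. Connectivity is preserved because the end of an edge moves only across a short pair.

*Progress.* Let $\Delta_i$ be the change in member $i$. By Hoeffding's inequality, the following hold except with probability $k^{2q}e^{-\Omega(n)}$:

- Every member undergoes between $\eta t/2$ and $2\eta t$ exchanges.
- For $i\ne j$, at most $9\eta^2n$ edges change in both members. Indeed, member $j$ changes at most $8\eta n$ edges, and member $i$ changes each of them with probability at most $\eta$.

Stabilize the new list, and let $\Delta$ be the mean of $\Delta_i$ over the survivors. Then
$$\langle g,\Delta\rangle\le-\varepsilon\eta t/128,\qquad|C(\Delta)|=O_\varepsilon(\eta n),\qquad\|\Delta\|^2=O(\eta^2n).$$
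Before the exchanges, the mean of the survivors differed from $y$ by $O(\eta^2\sqrt n)$ in norm, by (9), and by at most $\delta n$ in cost. Its inner product with $g$ therefore differed by $O_\varepsilon(\eta^2n)$. By (4), the new mean $y'$ satisfies
$$\Psi(y')\le\Psi(y)-\varepsilon\eta t/128+O_\varepsilon(\eta^2n).$$

The bound $t/n\ge\sigma/(12L)$ does not depend on $\eta$. For small $\eta$, each round thus lowers $\Psi$ by $\Omega_{\varepsilon,K}(n)$, and the number of rounds is bounded by a constant.

In each round the pool size is divided by a constant and then replaced by a constant root. For a large enough $q$, the pool therefore always has at least $k+1/\delta$ members. Finally, choose $\gamma$ so small that the total failure probability is below $0.1$. ∎

## 6 Sampling the Pool

It remains to produce the input of Theorem 5.1. For this we need a version of Lemma 4.3 in which the labels are concentrated. In this section, constants in $O(\cdot)$ without a subscript are absolute.

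### 6.1 Concentrated labels

**Lemma 6.1 (Walks).** For every $\zeta\in(0,1/2]$ there is $\kappa>0$ such that the following holds for large $n$. Given a rational $x$ in the subtour polytope, one can sample in polynomial time a family of directed walks, with each city owning at most one arc that leaves it, such that:

(a) each edge $e$ is traversed at most $\frac32x_e$ times in expectation;

(b) the number of walks and the number of cities owning no arc are $O(\zeta n)$ in expectation;

(c) for each $f\in[0,1]^E$, the vector $o$ of owned edges satisfies $\Pr[\langle f,o\rangle>\langle f,x\rangle+4\zeta n]\le e^{-\kappa n}$.

*Proof.* The point $(1-1/n)x$ lies in the spanning tree polytope. By (F1), we can draw a weighted random tree $T$ with marginals $\tilde x\le x$.

Given $T$, the path system of (F3) induces a random perfect matching on the odd-degree cities. Round its marginal vector to a matching $M$ by (F4). For each pair in $M$, independently draw a path from the law of its path in the system, conditioned on that pair being matched. Let $G$ be $T$ together with these paths. Then $\mathbb EG\le\frac32x$, and $G$ has at most $\zeta n$ odd-degree cities in expectation.

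Each city selects tree edges by Lemma 4.2, using independent orderings. Each matched leaf also selects the first edge of its path. Pair up the edges at each city, leaving at most one unpaired, and putting the selected edges together when there are two. This splits $G$ into trails.

Break at most $2\zeta|G|$ of the pairs, so that every trail has at most $\lceil1/\zeta\rceil$ edges. Orient these trails by independent fair coins. A city whose selected pair is unbroken owns its outgoing selected edge.

Only cities with odd degree or a broken pair can be unbalanced or own nothing. The expected total imbalance is $O(\zeta n)$. Since $G$ is connected, its arcs split into $O(\zeta n)$ directed walks in expectation. This proves (a) and (b).

For (c), let $S$ be the sum of $f$ over all selections made by all cities. Define
$$\Phi(T)=\sum_v\Bigl(\mathbb E_{\text{ordering}}\bigl[f(\text{first two edges of }T\text{ at }v)\bigr]+\mathbf 1[\deg_Tv=1]\sum_{e\in E(v)}f_ex_e/2\Bigr).$$
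This formula makes sense for any edge set. Each summand lies in $[0,2]$ and depends only on $T\cap E(v)$, so $\Phi$ is $4$-Lipschitz. With $\theta_v=\Pr[\deg_Tv=1]$,
$$\mathbb E\Phi=\sum_v\sum_{e\in E(v)}f_e\Bigl(\frac{(2-\theta_v)\tilde x_e}{\tilde x(E(v))}+\frac{\theta_vx_e}2\Bigr)\le2\langle f,x\rangle+2 .$$
The inequality uses $\tilde x\le x$ and $\sum_v(1-\tilde x(E(v))/2)=1$. As in Lemma 4.3, $\mathbb E[S\mid T]\le\Phi(T)$.

Now expose the tree, the orderings, the matching and the paths in turn. Use (F2) for the tree, (F4) for the matching, and Hoeffding's inequality for the other two steps. Each step contributes a deviation of at most $\zeta n$, except with probability $e^{-\Omega_\zeta(n)}$. Hence $S\le2\langle f,x\rangle+2+4\zeta n$ outside an event of this order.

Given these choices, $\langle f,o\rangle$ has mean at most $S/2$. It is a sum of at most $n$ independent terms in $[0,\lceil1/\zeta\rceil]$, one for each trail containing a selected pair. Hoeffding's inequality gives (c). ∎

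### 6.2 Joining the loose ends

Lemma 6.1 leaves few loose ends, but joining even two of them can cost half of an optimal tour, as when the cities lie along a circle. We must avoid paying for parity twice. The regions that cause this difficulty can be cut into pieces of constant size. We treat those by enumeration, which leaves their share of the parity cost unspent.

Scale the lengths so that $B=n$. A *layout* consists of a number $\Lambda$, a set $U\subseteq V$, and a partition of $V\setminus U$ into *pieces*. An edge is *inner* if it has length at most $\Lambda$ and lies within $U$ or within one piece. All other edges are *outer*. Let $C_U(x)$ be the cost of $x$ on the inner edges of $U$, and let $C_P(x)$ be its cost on the inner edges of the pieces. Put
$$A(x)=C_P(x)+\tfrac32C_U(x).$$

**Lemma 6.2 (Layouts).** Let $1/\varepsilon$ be an integer. In polynomial time one can construct $1/\varepsilon$ layouts, each with $\varepsilon^{-2}\le\Lambda\le O_\varepsilon(1)$ and pieces of size $O_\varepsilon(1)$, such that:

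(a) in every layout, each tour of $\Omega$ has at most $3n/\Lambda$ outer edges;

(b) for every $x^*$ in the convex hull of $\Omega$, one layout has the following property. Any spanning linear forest with $m$ paths can be made Eulerian, in polynomial time, by adding at most $3m$ edges of total cost at most
$$\tfrac32n-A(x^*)+O(\varepsilon n+\varepsilon\Lambda m).$$

Appendix A contains the proof.

### 6.3 The end-to-end guarantee

**Theorem 6.3 (Main theorem).** For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a randomized algorithm with the following guarantee. The input is a metric on $n$ cities, a budget $B$ with $\Omega\ne\emptyset$, and an integer $2\le k\le2^{\gamma n}$. The running time is polynomial in $k$ and the input size. With probability at least $2/3$, the output is a set $\Pi$ of $k$ distinct tours with
$$C(\pi)\le(\tfrac32+\varepsilon)B\quad\text{for all }\pi\in\Pi,\qquad D(\Pi)\ge(1-\varepsilon)\bar D .$$
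In particular, if $|\Omega|\ge k$, then $D(\Pi)\ge(1-1/k-\varepsilon)D_k^*$.

*Proof.* It suffices to prove the bounds with $O(\sqrt\varepsilon)$ in place of $\varepsilon$, where $1/\varepsilon$ is a large integer. Scale so that $B=n$, and take $x^*$ from Lemma 3.2.

The algorithm tries every layout of Lemma 6.2 and every multiple $A_0\le2n$ of $\varepsilon n$, discarding trials that fail. We analyse the trial in which the layout satisfies part (b) for $x^*$ and $A(x^*)\le A_0\le A(x^*)+\varepsilon n$.

*The convex program.* Minimize $\|x\|^2$ over the subtour polytope, subject to three conditions:

- $A(x)\le A_0$;
- the outer edges have total $x$-weight at most $3n/\Lambda$;
- on the inner edges of each piece, $x$ is a convex combination of linear forests.

The pieces have constant size, and the cut constraints can be written with flows. This is therefore a convex quadratic program of polynomial size, which can be solved exactly [17]. The point $x^*$ is feasible, so the optimum $x$ has $\|x\|\le\|x^*\|$.

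*One sample.* In each piece, independently draw a linear forest from its convex combination, and label every edge by itself.

For $U$, independently apply Lemma 6.1 with $\zeta=1/\Lambda$. Delete all arcs that are not inner edges of $U$, cutting the walks there. The owners along each remaining walk form a labelled path. The other cities of $U$ become one-city paths.

Together these form a labelled spanning linear forest $H$, of expected labelled cost at most $A(x)$. Let $m$ be its number of paths. The pieces contribute at most $3n/\Lambda$ paths in expectation, by the degree constraints. In $U$, each outer arc creates at most one new walk and removes at most one owner. Hence $\mathbb Em=O(n/\Lambda)$.

Add the edges of Lemma 6.2(b) and shortcut an Euler circuit. The circuit has at most $n+2m$ edges, so at most $2m$ visits are skipped. Thus all but $5m$ edges of the tour are inherited from $H$. These keep their labels, and the others are labelled by themselves. The expected labelled cost is at most
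$$A(x)+\tfrac32n-A(x^*)+O(\varepsilon n)\le(\tfrac32+O(\varepsilon))n .$$
By Markov's inequality, the labelled cost is within a factor $1+\varepsilon$ of this bound with probability at least $\varepsilon/2$. Also $m\le4\,\mathbb Em/\varepsilon=O(\varepsilon n)$ except with probability $\varepsilon/4$. Call a sample *good* if both hold. This has probability at least $\varepsilon/4$.

*Loads.* Let $\ell^\circ$ be the label vector of $H$. Its entries are at most $2$. Lemma 6.1(c) on $U$ and Hoeffding's inequality on the pieces give a constant $\kappa=\kappa(\varepsilon)>0$ with
$$\Pr\bigl[\langle f,\ell^\circ\rangle>\langle f,x\rangle+\varepsilon n\bigr]\le e^{-\kappa n}\qquad\text{for every }f\in[0,1]^E.\tag{10}$$

Choose a constant $K\ge1/\varepsilon$ so large that there are at most $e^{\kappa n/2}$ sets of at most $2n/K$ cities. Apply (10) to the indicator of the edges touching each such set. Except with probability $e^{-\kappa n/2}$, each such set touches at most $4n/K+\varepsilon n\le5\varepsilon n$ labels.

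The cities touching more than $K$ labels of $H$ form such a set. Relabel by itself every tour edge whose label touches one of them. This does not raise the labelled cost, and it leaves all loads at most $K+2$.

*Overlaps.* Let $q$ be given by Theorem 5.1 for $\varepsilon$ and $K+2$. Draw $O(k^q/\varepsilon)$ independent samples, enough that $k^q$ are good with probability $0.9$. Apply (10) to sample $j$ with $f=x$, and then to sample $i\ne j$ with $f=\ell_j^\circ/2$. For small $\gamma$, a union bound shows that with probability $0.9$ the relabelling bound holds for all samples and
$$\langle\ell_i^\circ,\ell_j^\circ\rangle\le\|x\|^2+3\varepsilon n\qquad\text{for all }i\ne j.$$

In a good sample, the final label vector is at most $\ell^\circ$ plus the indicator of $O(\varepsilon n)$ edges. So the final label vectors have inner products at most $\|x^*\|^2+O(\varepsilon n)$. Theorem 5.1 now returns $k$ tours of cost at most $(\frac32+O(\varepsilon))n$ and pairwise overlap at most $\|x^*\|^2+O(\varepsilon n)$.

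*From additive to multiplicative error.* Put $h^*=1-\|x^*\|^2/n$. If $h^*\ge\sqrt\varepsilon$, then concavity of $\psi$ and Lemma 3.2 give
$$D(\Pi)\ge\psi(h^*-O(\varepsilon))\ge(1-O(\sqrt\varepsilon))\,\psi(h^*)\ge(1-O(\sqrt\varepsilon))\,\bar D .$$

For the case $h^*<\sqrt\varepsilon$, the algorithm builds one more candidate. Take a Christofides tour, mark off $\lfloor n/3\rfloor$ edge-disjoint blocks of three consecutive edges, and choose the $s=\lceil2\sqrt\varepsilon\,n\rceil$ blocks with the shortest middle edges. Swapping the two interior cities of a block replaces two edges and costs at most twice the middle edge. All $s$ swaps together therefore cost $O(\sqrt\varepsilon)B$.

Form $k$ tours by making each swap independently with probability $1/2$. Except with probability $k^2e^{-s/8}$, every two of them differ in at least $s/4$ blocks. Their distance is then at least $\psi(\sqrt\varepsilon)$, which exceeds $\bar D$ when $h^*<\sqrt\varepsilon$.

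The algorithm returns the most diverse candidate that meets the cost bound. Its smallest distance is positive, so its tours are distinct. For small $\gamma$, the failure probabilities sum to less than $1/3$. The last claim of the theorem follows from Lemma 3.2. ∎

**Remark 6.4 (More tours than the benchmark).** The value $\bar D$ does not depend on $k$. Hence the output satisfies $D(\Pi)\ge(1-2\varepsilon)D^*_{k'}$ for every $k'$ with $1/\varepsilon\le k'\le|\Omega|$, even when $k$ is exponentially larger than $k'$. The linear-size guarantee of [19] goes in the opposite direction, comparing $k$ tours with the best set of a larger size.

**Remark 6.5 (The cost factor).** Suppose an algorithm returns even one tour of cost at most $\lambda B$ whenever $\Omega\ne\emptyset$. Trying geometrically spaced budgets turns it into a $(\lambda+\varepsilon)$-approximation for metric TSP. Some relaxation of the budget is therefore necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [18], and any constant below $3/2$ would improve on Christofides' ratio.

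## 7 Conclusion

Exponentially many tours of near-optimal max–min diversity can be found at essentially the cost factor that Christofides' algorithm pays for one tour. Fair selection keeps the diversity of the fractional solution in the labels, and 2-opt moves transfer it to the tours.

Two limitations remain. The exponent of $k$ in the running time grows very quickly with $1/\varepsilon$, so the algorithm is not practical as stated. The factor $1-1/k$ comes from comparing with independent draws, and we do not know whether it can be removed for small $k$ at the same cost factor.

## A The layouts

We prove Lemma 6.2. Recall that $B=n$, and put $J=1/\varepsilon$.

**Construction.** Set $\Lambda_1=\varepsilon^{-2}$. For $j=1,\dots,J+1$, choose a positive integer $t_j$ with
$$s_j:=(1+1/\Lambda_j)^{t_j}\ge2t_j\Lambda_j/\varepsilon ,$$
and set $R_j=2t_j\Lambda_j$ and $\Lambda_{j+1}=R_j/\varepsilon$. All these numbers depend only on $\varepsilon$.

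Let $V_{J+2}=V$. For $j=J+1,\dots,1$, obtain $V_j$ from $V_{j+1}$ as follows. Look for a ball $P$ of the current set such that $|P|\le s_j$ and at most $|P|/\Lambda_j$ other current cities lie within distance $\Lambda_j$ of $P$. Delete it, and repeat until no such ball exists.

When this stops, any ball of $V_j$ with at most $s_j$ cities grows by a factor more than $1+1/\Lambda_j$ when its radius increases by $\Lambda_j$. So every ball of radius $t_j\Lambda_j$ in $V_j$ has at least $s_j$ cities. Let $N_j$ be a maximal subset of $V_j$ with pairwise distances above $R_j$. The balls of radius $t_j\Lambda_j$ around its members are disjoint. Hence
$$|N_j|\le n/s_j\le\varepsilon n/R_j,$$
and every city of $V_j$ lies within distance $R_j$ of $N_j$.

For $j\le J$, layout $j$ has $\Lambda=\Lambda_{j+1}$ and $U=V_{j+1}$. Its pieces are the balls deleted at levels above $j$.

**Proof of (a).** A tour in $\Omega$ has at most $n/\Lambda$ edges longer than $\Lambda$. Charge every other outer edge to the first deleted piece $P$ that it touches. Its other end is one of at most $|P|/\Lambda$ cities, and each city has two tour edges. These charges total at most $2n/\Lambda$.

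**Choice of the layout.** Let $T_0$ be a minimum spanning tree. Call an edge *exceptional at level $j$* if it has an end in $V_{j+1}\setminus V_j$ or its length lies in $(R_j,\Lambda_{j+1}]$. An edge is exceptional at no more than three levels. Since $C(x^*)+C(T_0)\le2n$, at some level $j\le J$ the exceptional edges contribute at most $6\varepsilon n$ to this sum. Fix this $j$, and write $R=R_j=\varepsilon\Lambda$.

Given a linear forest with $m$ paths, add $m-1$ edges of $T_0$ that connect it. Then add a minimum-cost perfect matching on the set $O$ of odd-degree cities. We have $|O|\le4m$, so at most $3m$ edges are added.

**Cost of connecting.** Added edges of length at most $R$ cost at most $Rm$. Those of length in $(R,\Lambda]$ cost at most $6\varepsilon n$.

Now contract all edges of length at most $\Lambda$. The longer edges of $T_0$ form a minimum spanning tree of the contracted graph, and the longer edges of any tour connect that graph. Averaging over a decomposition of $x^*$, the longer edges of $T_0$ cost at most $n-C_P(x^*)-C_U(x^*)$. The connecting edges therefore cost at most
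$$n-C_P(x^*)-C_U(x^*)+6\varepsilon n+Rm.\tag{11}$$

**Cost of the matching.** Assume $O\ne\emptyset$ and fix $\pi\in\Omega$. Let $\pi_U$ consist of the inner edges of $\pi$ within $U$, and let $\operatorname{ex}(\pi)$ be the cost of the exceptional edges of $\pi$. *Mark* the cities of $U$ that lie in $O$ or on an outer edge of $\pi$. There are at most $4m+6n/\Lambda$ marked cities.

We build a cheap forest $Y$ that connects any two marked cities joined by a path of $\pi_U$. Call a city a *key* if it is marked or lies in $V_j$. The *anchor* of a marked key is the key itself. The anchor of any other key is its nearest city in $N_j$. For every subpath of $\pi_U$ between consecutive keys, create a link between their anchors.

A link is longer than its subpath by at most $2R$. If the subpath has interior cities, they lie in $V_{j+1}\setminus V_j$, so all its edges are exceptional. Otherwise it is a single edge, which is exceptional or has length at most $R$. The subpaths are edge-disjoint. A spanning forest $Y$ of the links has no more edges than there are anchors, so
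$$C(Y)\le3R\bigl(|N_j|+4m+6n/\Lambda\bigr)+\operatorname{ex}(\pi)=O(\varepsilon n+Rm)+\operatorname{ex}(\pi).$$

The cities of $O$ cut $\pi$ into an even number of paths. Taking them alternately splits $\pi$ into two $O$-joins. In one of these, the edges outside $\pi_U$ cost at most $(n-C_U(\pi))/2$. Its edges inside $\pi_U$ form paths whose ends are marked. Replace each such path by the path of $Y$ with the same ends, and cancel repeated edges in pairs. The result is an $O$-join of cost at most $(n-C_U(\pi))/2+C(Y)$.

By the triangle inequality, the minimum matching costs no more than any $O$-join. Averaging over a decomposition of $x^*$ bounds its cost by
$$\tfrac12\bigl(n-C_U(x^*)\bigr)+O(\varepsilon n+Rm).\tag{12}$$
The sum of (11) and (12) is $\frac32n-A(x^*)+O(\varepsilon n+\varepsilon\Lambda m)$, which proves (b). ∎
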